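# Minimal Normal Forms for Tensor Trains beyond Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilmart recently showed that a tensor train over a field can be reduced in polynomial time to a unique normal form in which every TT-rank is minimal. Over a ring, lowering one rank may force another one up, so such a form need not exist.

We determine the commutative Noetherian rings over which it always exists. They are the finite products of Artinian local principal rings, local rings with square-zero maximal ideal, and regular domains of dimension at most two whose finitely generated projective modules are free. Uniqueness is relative to a fixed rule for choosing generators. For $\mathbb Z[x]$, and for $F[x,y]$ with $F$ any field, we give an explicit rule and a deterministic reduction that is polynomial in the dense input size. We count bit operations in the first case, and field operations in the second (with a supply of distinct constants if $F$ is infinite).

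The number of variables is optimal: over $\mathbb Z[x,y]$ and $F[x,y,z]$, some order-3 tensors have no train that minimises both ranks.

## 1 Introduction

A tensor train stores a large array as a sequence of small cores [15]. Its size is governed by the dimensions between the cores, called the TT-ranks. Sums and products inflate these ranks, so computations with trains rely on a reduction step. Ideally, its result is as small as possible and depends only on the array.

Vilmart [19] achieved both over every field, with $\mathcal O(rs)$ field operations for a train of size $s$ and maximum rank $r$. De Colnet and Szeider [7] gave a canonical form for tree networks over $\mathbb Q$ that compute Boolean functions. Both constructions divide by pivots. If the entries are integers or polynomials in parameters, this introduces denominators, which can prevent reduction modulo a prime or evaluation at a parameter value.

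Staying inside the ring raises two difficulties. First, the ranks may not be minimisable all at once. Second, even when they are, one needs canonical generators of modules with exponentially many coordinates, and their coefficients must remain small.

*We characterise the commutative Noetherian rings over which every tensor has a normal form minimising all TT-ranks (Theorem 14). Over $\mathbb Z[x]$ and $F[x,y]$, we compute such a form in deterministic polynomial time, for dense polynomials and in the cost model of Section 3.2 (Theorem 16). With one more variable, it no longer exists.*

The closest earlier results come from automata and systems theory. Minimal realisation over principal ideal domains is classical [4]. Learning algorithms based on chains of modules appear in [5], and there are polynomial-time algorithms for weighted automata over $\mathbb Z$ [6] and for almost minimal ones over number rings [1]. Rouchaleau and Sontag [16] characterised the Noetherian domains over which linear systems can always be realised in their dimension over the fraction field; see also [8]. Our use of saturated modules is their idea. Our necessity proof starts from a weaker hypothesis, since it allows zero divisors and only assumes that a least rank vector exists.

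The main algorithmic tool is a polynomial-time version of Seshadri's theorem [17] for kernels over $\mathbb Z[x]$ and $F[x,y]$. Algorithms that produce free bases are known (see [14]), but we need polynomial dependence on the matrix dimensions, degrees and coefficient sizes together. We adapt the elimination step used for pole assignment over principal ideal domains [10], and control its coefficients with a sieve.

Section 2 fixes notation. Section 3 introduces hulls, which replace row spaces, and computes their bases. Section 4 defines the normal form and classifies the rings. Section 5 gives the reduction. The longer proofs are in the appendix.

## 2 Tensor Trains

Throughout, $R$ is a non-zero commutative Noetherian ring and $[n]=\{0,\dots,n-1\}$. We write $\operatorname{row}A$ and $\operatorname{col}A$ for the row and column modules of a matrix, and $\mu(W)$ for the least number of generators of a module. For standard commutative algebra we refer to [9].

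**Definition 1.** A *train* for $T\in R^{n_1\times\dots\times n_d}$ consists of matrices $C_k[a]\in R^{r_{k-1}\times r_k}$, for $1\le k\le d$ and $a\in[n_k]$, with $r_0=r_d=1$ and
$$T[i_1,\dots,i_d]=C_1[i_1]\cdots C_d[i_d].$$
Its size is $s=\sum_k n_kr_{k-1}r_k$. The ranks $r_1,\dots,r_{d-1}$ may be zero.

### 2.1 Interfaces

Let $N_k=n_{k+1}\cdots n_d$. The *flattening* $T_k$ has its rows indexed by prefixes $(i_1,\dots,i_k)$ and its $N_k$ columns by suffixes, in lexicographic order. Put $M_k=\operatorname{row}T_k$.

The *interface* $B_k$ of a train is the $r_k\times N_k$ matrix with columns $C_{k+1}[i_{k+1}]\cdots C_d[i_d]$. Thus $B_0=T_0$ and $B_d=(1)$. The *slice* $\pi_a:R^{N_{k-1}}\to R^{N_k}$ fixes the first index to $a$. Applying it row by row, we have
$$\pi_a(B_{k-1})=C_k[a]B_k,\qquad \pi_a(M_{k-1})\subseteq M_k. \tag{1}$$
Conversely, matrices $B_0=T_0,B_1,\dots,B_d=(1)$ are the interfaces of a train for $T$ whenever all slices of the rows of each $B_{k-1}$ lie in $\operatorname{row}B_k$.

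### 2.2 Minimality

**Definition 2.** A train for $T$ is *minimal* if each of its ranks is at most the corresponding rank of every train for $T$.

A minimal train also has least size. For a submodule $M\subseteq R^N$, let
$$\rho(M)=\min\{\mu(W): M\subseteq W\subseteq R^N\}.$$
Then $\rho_k=\rho(M_k)$ is the least inner dimension of a factorisation $T_k=XY$, so every train has $r_k\ge\rho_k$.

Any single bound can be attained. Let the first $k$ cores record the prefix and return its row of $X$, and treat $Y$ symmetrically. A train is therefore minimal if and only if $r_k=\rho_k$ for all $0<k<d$.

## 3 Hulls

The row module itself may need too many generators. For instance, $M=(2,x)\subseteq\mathbb Z[x]$ has $\mu(M)=2$ but $\rho(M)=1$. We must enlarge the $M_k$ in a way that is compatible with slices.

### 3.1 Definition and nesting

**Definition 3.** The ring $R$ is *basic* if it is of one of these types:

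- **(A)** an Artinian local principal ideal ring;
- **(B)** a local ring whose maximal ideal satisfies $\mathfrak m^2=0$;
- **(C)** a regular domain of dimension at most two whose finitely generated projective modules are free.

If several types apply, we fix one. Type (C) includes fields, principal ideal domains and, by Seshadri's theorem [17], $D[x]$ for every principal ideal domain $D$.

In type (B), let $\kappa=R/\mathfrak m$. Write $\overline M$ for the image of $M$ in $\kappa^N$, and $M^\circ=M\cap\mathfrak mR^N$. For a subspace $S\subseteq\kappa^N$, let $\mathfrak mS=\mathfrak m\otimes_\kappa S\subseteq\mathfrak mR^N$ and
$$\varphi_M(S)=\dim(M^\circ\cap\mathfrak mS)-\dim S.$$
This is the kind of quantity maximised by shrunk subspaces in the theory of non-commutative rank [11].

**Definition 4.** A *hull* of $M\subseteq R^N$ is:

- in type (A), $M$ itself;
- in type (B), any module $M+\sum_iRw_i$, where the residues of the $w_i$ form a basis of $S/\overline M$ and $S$ is inclusion-minimal among the maximisers of $\varphi_M$ over the subspaces containing $\overline M$;
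- in type (C), the *saturation* $R^N\cap\operatorname{Frac}(R)M$.

**Lemma 5.** *Let $R$ be basic.*

1. *Every hull $W$ of $M$ has $\mu(W)=\rho(M)$. In type (C), it is free.*
2. *If $W_k$ is a hull of $M_k$, or if $k=d$ and $W_d=R$, then $M_{k-1}$ has a hull whose slices all lie in $W_k$.*

### 3.2 Computing a basis

Here and in Section 5, $R=D[x]$, where $D=\mathbb Z$ or $D=F[y]$ for a fixed field $F$. Polynomials are stored densely. *Time* counts bit operations over $\mathbb Z$, and field operations (including equality tests) over $F[y]$. If $F$ is infinite, the algorithm may draw on a fixed sequence of distinct constants.

Hermite bases, kernels and solutions of linear systems over $D$ are computable in deterministic polynomial time [13, 18]. So are ranks and determinants over $R$ [3].

On $\mathbb Q$, $|a|$ is the usual absolute value. On $F(y)$, it is $q^{\deg a}$, where $q=\#F$ if $F$ is finite and $q=2$ otherwise. The *height* of a matrix $A$ over $D$ is $\log_2\max(2,\max_{i,j}|A[i,j]|)$. The first lemma is standard.

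**Lemma 6.** *Let $K\subseteq D^n$ have rank $e\ge1$ and contain $e$ independent vectors of height at most $h$. Its Hermite basis has height $\mathcal O(e(h+\log e))$. The same bound holds for the length of any strictly increasing chain of rank-$e$ submodules of $D^n$ starting at $K$.*

Write $W_{\le t}$ for the $D$-module of vectors in $W$ of $x$-degree at most $t$. The next bound is in the spirit of [2].

**Lemma 7.** *Let $W\subseteq R^N$ be saturated of rank $\rho\ge1$, and contain $\rho$ independent vectors of $x$-degree at most $\delta$. Then $W_{\le\rho\delta}$ generates $W$ over $R$.*

We will remove surplus generators one at a time. Each removal needs a *primitive* vector, that is, one whose entries have no common prime factor. A Smith form provides one, but the usual bounds let the heights multiply at each step. The square root below prevents this.

**Lemma 8.** *Let $u_1,\dots,u_m\in D^n$ have height at most $h$, with $h\ge\log_2m$. Assume that no prime divides all their entries. In time polynomial in $m,n,h$, one can find a primitive vector $u$ in their $D$-span, and an expression $u=\sum a_iu_i$ with $a_i\in\operatorname{Frac}(D)$ and $|a_i|\le2^{\mathcal O(\sqrt h)}$.*

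**Proposition 9.** *Given a matrix $A$ over $D[x]$, a deterministic polynomial-time algorithm computes a basis of the saturation $W$ of $\operatorname{row}A$. This basis depends only on $W$.*

## 4 The Normal Form

### 4.1 Existence and uniqueness

Fix a *rule* $\chi$ that picks an element from each non-empty set of matrices over $R$. Over a field, for instance, it can pick the reduced row-echelon form from the set of bases of a subspace. In general, a rule can be obtained from a well-order and need not be computable. Section 5 gives an efficient one for $D[x]$.

**Definition 10.** Let $R$ be basic. A train for $T$ is in *normal form* if:

- for $0<k<d$, $B_k$ is the choice of $\chi$ among the $\rho_k\times N_k$ matrices whose rows generate a hull of $M_k$ and have all their slices in $\operatorname{row}B_{k+1}$;
- each $C_k[a]$ is the choice of $\chi$ among the solutions $C$ of $\pi_a(B_{k-1})=CB_k$.

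Over a finite product of basic rings, we take the normal form in each factor and pad with zeros up to the largest rank at each position.

**Proposition 11.** *Over a finite product of basic rings, with fixed rules, every tensor has exactly one train in normal form. This train is minimal.*

*Proof.* Suppose $R$ is basic. By Lemma 5, the first condition determines $B_{d-1},\dots,B_1$ in turn, each from a non-empty set. The slices of $B_0$ lie in $M_1\subseteq\operatorname{row}B_1$. The equations for the cores are thus solvable, and the second condition determines the cores. The ranks are the $\rho_k$. Over a product, every train projects to a train over each factor, so the padded ranks cannot be lowered. ∎

In type (C), the slice condition is automatic, and the interfaces determine the cores. The definition then only says that $B_k$ is the chosen basis of the saturation of $M_k$.

### 4.2 Characterisation of the rings

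We now show that the list of basic rings is complete. Call $X\in R^{n\times r}$ *prime* if $X=X'Z$ with $Z\in R^{r\times r}$ forces $Z$ to be invertible. Equivalently, $\operatorname{row}X$ lies in no proper $r$-generated submodule of $R^r$. This is the factor primeness of systems theory [20].

Let $\Sigma(X)$ be the module of matrices $A\in R^{n\times n}$ such that the columns of both $A$ and $A^\intercal$ lie in $\operatorname{col}X$.

**Lemma 12.** *Let $R$ be local, and assume that every order-3 tensor over $R$ has a minimal train. If $X$ is prime, then every $A\in\Sigma(X)$ has the form $XGX^\intercal$.*

**Example 13.** Over $F[x,y]/(x^2,y^2)$, the column $X=(x,y)^\intercal$ is prime. The symmetric matrix $\operatorname{diag}(xy,0)$ has columns $yX$ and $0$. It is not a multiple of $XX^\intercal$, whose diagonal is zero. Hence some order-3 tensor over this ring has no minimal train.

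**Theorem 14.** *For a non-zero commutative Noetherian ring $R$, the following are equivalent:*

1. *every tensor over $R$ has a minimal train;*
2. *every order-3 tensor over $R$ has a minimal train;*
3. *$R$ is a finite product of basic rings.*

*When they hold, the normal form exists, is unique for fixed rules, and minimises every TT-rank and the size.*

*Proof outline.* Proposition 11 gives (3)⇒(1) and the last sentence, and (1)⇒(2) is trivial. For (2)⇒(3), we localise and use Lemma 12. In positive depth, it bounds the projective dimension of the residue field by two. In depth zero, three test matrices leave only types (A) and (B). A further tensor shows that projective modules are free. The appendix has the complete argument. ∎

In particular, minimal trains can fail to exist over $F[x,y,z]$, $\mathbb Z[x,y]$, $(\mathbb Z/4\mathbb Z)[x]$ and $\mathbb Z[\sqrt{-5}]$.

## 5 Reduction of Tensor Trains

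We are given a train $C$ over $R=D[x]$. Let $W_k$ be the saturation of $M_k$. Two sweeps replace it by a module with polynomially many coordinates. Every product of consecutive matrices of $C$ has polynomial degree and coefficient height, and is computable in polynomial time. In particular, this holds for each entry of $T$.

### 5.1 First sweep

Let $I_0$ consist of the empty prefix. For $k=1,\dots,d$, consider the vectors $C_1[i_1]\cdots C_k[i_k]$ indexed by $I_{k-1}\times[n_k]$. Let $I_k$ index a maximal independent subfamily.

By induction, these at most $r_k$ vectors span all prefix vectors over $\operatorname{Frac}(R)$. Hence the rows $I_k$ of $T_k$ span $\operatorname{Frac}(R)M_k$. The tensor is zero exactly when $I_d$ is empty, and we then return the zero train with all inner ranks zero. Assume from now on that $T\ne0$.

### 5.2 Second sweep and full reduction

Let $J_k$ index the columns of $T_k$ that are not $D$-linear combinations of earlier columns.

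**Lemma 15.** *The set $J_k$ depends only on $W_k$, has polynomial size, and is computable in polynomial time. Moreover $J_{k-1}\subseteq[n_k]\times J_k$, and restriction to $J_k$ maps $W_k$ isomorphically onto the saturation of $\operatorname{row}T_k[I_k,J_k]$.*

Our rule $\chi$ applies Proposition 9 to this restricted module and lifts the result to a basis of $W_k$. By the lemma, this basis depends only on $W_k$.

**Theorem 16.** *Over $\mathbb Z[x]$ or $F[x,y]$, every train can be put in normal form for this rule in deterministic polynomial time, in the model of Section 3.2. The result depends only on the tensor. It is minimal, and its ranks are those of the flattenings over the fraction field.*

*Proof.* Compute all $I_k$ and $J_k$. For $0<k<d$, apply Proposition 9 to $T_k[I_k,J_k]$. This gives the columns $J_k$ of the interface $B_k$ of the normal form. These calls are independent of one another, so sizes do not accumulate along the train.

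Next, express each column of $T_k[I_k,\cdot]$ indexed by $[n_{k+1}]\times J_{k+1}$ as a $D$-combination of the columns $J_k$. The same relations hold in $B_k$, so we obtain those columns of $B_k$. The required columns of $B_0$ are entries of $T$, and $B_d=(1)$.

By Proposition 11, the new cores exist over $R$ and satisfy
$$C'_k[a]\,B_k[\cdot,J_k]=B_{k-1}[\cdot,\{a\}\times J_k].$$
Since $B_k[\cdot,J_k]$ has independent rows, Cramer's rule and exact division recover them in polynomial time. The remaining claims follow from Lemma 5 and Proposition 11. ∎

If the input does not involve $x$, the algorithm of Proposition 9 just returns Hermite bases over $D$. The theorem therefore also covers $\mathbb Z$ and $F[y]$.

## 6 Conclusion

The existence of a unique rank-minimal normal form extends from fields to exactly the finite products of basic rings, among commutative Noetherian rings. Polynomial-time reduction extends to $\mathbb Z[x]$ and $F[x,y]$, the largest polynomial rings over $\mathbb Z$ and $F$ for which the form always exists.

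We make no claim on running time for general basic rings. Theorem 16 also counts only field operations over $\mathbb Q[x,y]$, and we leave the bit complexity of that case open.

## A Proofs

### Proof of Lemma 5

The case $W_d=R$ of the second claim is trivial.

*Type (A).* Over a principal ideal ring, submodules of $r$-generated modules are $r$-generated. Hence $\mu(M)=\rho(M)$. The second claim is (1).

*Type (C).* The saturation is the kernel of a map between finite free modules. Since $R$ has global dimension at most two, it is projective, hence free. Its rank is that of $M$, which is a lower bound for $\rho(M)$. The inclusion (1) passes to saturations.

*Type (B).* Let $W\supseteq M$ and $S=\overline W$. Then $\mathfrak mW=\mathfrak mS$ and $W^\circ\supseteq M^\circ+\mathfrak mS$, so
$$\mu(W)=\dim S+\dim(W^\circ/\mathfrak mS)\ge\dim M^\circ-\varphi_M(S).$$
Suppose $W=M+\sum Rw_i$, where the $w_i$ lift a basis of $S/\overline M$. If $u+\sum c_iw_i\in\mathfrak mR^N$ with $u\in M$, then all $c_i$ lie in $\mathfrak m$, and $u\in M^\circ$. Thus $W^\circ=M^\circ+\mathfrak mS$, and equality holds. This proves the first claim.

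For the second, put $M=M_{k-1}$, $M'=M_k$ and $S'=\overline{W_k}$. Let $S$ be an inclusion-minimal maximiser for $M$. Fix a slice $\pi$, and set
$$S_1=S\cap\pi^{-1}(S')\supseteq\overline M,\qquad S_2=\pi(S)+S'.$$
The slice induces $S/S_1\cong S_2/S'$, and hence $\mathfrak mS/\mathfrak mS_1\cong\mathfrak mS_2/\mathfrak mS'$. This restricts to an injection
$$\frac{M^\circ\cap\mathfrak mS}{M^\circ\cap\mathfrak mS_1}\longrightarrow\frac{M'^\circ\cap\mathfrak mS_2}{M'^\circ\cap\mathfrak mS'}.$$
Therefore $\varphi_M(S)-\varphi_M(S_1)\le\varphi_{M'}(S_2)-\varphi_{M'}(S')\le0$. By minimality $S_1=S$, that is, $\pi(S)\subseteq S'$.

Every vector of $S$ can thus be lifted, one slice at a time, to a vector with all its slices in $W_k$. Use such lifts for the $w_i$. ∎

### Proof of Lemma 6

Let $A$ have the given vectors as rows. Let $H$ be the Hermite basis, with pivot columns $\Pi$. Then $\det H_\Pi$ divides $\det A_\Pi\ne0$, the entries of $H_\Pi$ are bounded by its pivots, and $H=H_\Pi A_\Pi^{-1}A$. Minors of $A$ have height $\mathcal O(e(h+\log e))$, so Cramer's rule gives the first bound. Along a chain, each step replaces $\det H_\Pi$ by a proper divisor, which at least halves its absolute value. ∎

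### Proof of Lemma 7

Let $t\ge\rho\delta$. Let $p$ be a prime of $D$, put $\kappa=D/p$, and let $Z_t$ be the image of $W_{\le t}$ in $\kappa[x]^N$. Saturation gives $Z_t\cong W_{\le t}/pW_{\le t}$. Multiplying the given vectors by powers of $x$ shows that
$$\dim Z_t=\operatorname{rank}_DW_{\le t}\ge\rho(t-\delta+1)>(\rho-1)(t+1).$$
Hence the $\kappa(x)$-span of $Z_t$ has dimension at least $\rho$. Otherwise $Z_t$ would project injectively to $\rho-1$ coordinates, contradicting this inequality.

Let $Z'=\{z\in Z_t:xz\in Z_t\}$. The map $z\mapsto x\otimes z-1\otimes xz$ from $\kappa(x)\otimes_\kappa Z'$ to $\kappa(x)\otimes_\kappa Z_t$ is injective, as one sees by clearing denominators and taking top-degree terms. Its image lies in the kernel of the natural map to $\kappa(x)^N$. Thus $\dim Z_t-\dim Z'\ge\rho$, and
$$\dim(Z_t+xZ_t)=2\dim Z_t-\dim Z'\ge\dim Z_t+\rho.$$

On the other hand, vectors of degree $j$ with $D$-independent leading coefficient vectors are $R$-independent. So for every $j\ge0$,
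$$\operatorname{rank}_D(W_{\le j}/W_{\le j-1})\le\rho. \tag{2}$$
It follows that $Z_{t+1}=Z_t+xZ_t$. The finitely generated $D$-module $W_{\le t+1}/(W_{\le t}+xW_{\le t})$ thus vanishes modulo every prime, so it is zero. The lemma follows by induction on $t$. ∎

### Proof of Lemma 8

*The sieve.* Given vectors $v,w$ and $\Delta\ne0$, all of height $\mathcal O(h)$, we find $a\in D$ with $|a|\le2^{\mathcal O(\sqrt h)}$ such that

$(*)$ every prime dividing both $\Delta$ and $w+av$ divides both $v$ and $w$.

Call a prime *relevant* if it divides $\Delta$ but not both $v$ and $w$. There are at most $\nu=\lceil\log_2|\Delta|\rceil+1=\mathcal O(h)$ relevant primes, and each forbids at most one residue class of $a$. No factorisation is needed to test $(*)$: it says that $\gcd(\Delta,w+av)$ divides $\gcd(v,w)^\nu$, where the gcds range over all entries.

If $D=F[y]$ with $F$ infinite, one of any $\nu+1$ distinct constants works.

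Otherwise, choose an integer $z=\mathcal O(\sqrt h)$, which is a power of $q$ in the polynomial case, such that
$$z^2\ge10\nu,\qquad\sum_{z<|p|\le z^2}\frac1{|p|}\le\frac34.$$
Over $\mathbb Z$, the sum tends to $\ln2$ by Mertens' theorem [12]. Over $\mathbb F_q[y]$, it is at most $\ln2$, because there are at most $q^i/i$ monic primes of degree $i$. Chebyshev's bound [12], or the same count, gives $\sum_{|p|\le z}\log|p|=\mathcal O(z)$.

Find the relevant primes with $|p|\le z$ by trial division, and let $P$ be their product. Chinese remaindering gives a residue $a_0$ modulo $P$ that none of them forbids. Try $a=a_0+Pb$ for the $z^2$ elements $b$ with $|b|<z^2$, taken non-negative over $\mathbb Z$. Each remaining relevant prime forbids a fraction at most $1/|p|+z^{-2}$ of these values. The total is at most $3/4+2\nu/z^2<1$, so some value works.

*The primitive vector.* Let $v$ be a non-zero $u_i$, and $\Delta$ a non-zero entry of $v$. Start from $w=0$. For $i=1,\dots,m$, replace $w$ by $w+a_iu_i$, with $a_i$ given by the sieve for $u_i,w,\Delta$. At the end, a prime dividing $\Delta$ and $w$ would divide every $u_i$. So no prime divides both $v$ and $w$. All these vectors have height $\mathcal O(h)$.

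If $v$ and $w$ are dependent, write $v=\alpha u$ and $w=\beta u$ with $u$ primitive. Then $\alpha,\beta$ are coprime, so $u$ lies in the required span. The expression $u=v/\alpha$ has $|1/\alpha|\le1$.

Otherwise, apply the sieve to $v,w$ and a non-zero $2\times2$ minor $\Delta'$ of this pair, and put $u=w+av$. A prime dividing $u$ divides $\Delta'$, and hence both $v$ and $w$. So $u$ is primitive. ∎

### Proof of Proposition 9

*Canonical data.* We may assume that $A$ has rank $\rho\ge1$. Cramer's rule gives a matrix $Z$ over $R$ with $W=\{w:wZ=0\}$. For polynomially bounded $t$, we can therefore compute the Hermite basis of $W_{\le t}$, listing coefficients by decreasing $x$-degree.

Let $\delta\le\deg_xA$ be least such that $W_{\le\delta}$ contains $\rho$ vectors that are independent over $R$. Put
$$V=W_{\le\rho\delta},\qquad V'=W_{\le\rho\delta-1},\qquad e=\operatorname{rank}_DV'.$$
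The last $e$ basis vectors of $V$ span $V'$. By (2), there are $c\le\rho$ others. Let $\ell_1,\dots,\ell_c$ be their coordinate forms, and let $\operatorname{pr}:V\to V'$ be the coordinate projection. Let $\xi:V'\to V$ be multiplication by $x$. We work in these bases. They depend only on $W$, and the rest of the algorithm uses nothing else.

*Elimination.* We construct $D$-linear forms $g_1,\dots,g_e$ on $V$. With $f_j=g_j\xi$, $K_0=V'$ and $K_j=K_{j-1}\cap\ker f_j$, they will satisfy
$$g_j(K_{j-1})=0,\qquad f_j(K_{j-1})=D. \tag{3}$$

To see that this suffices, let $V_0=V$ and $V_j=V_{j-1}\cap\ker g_j$. Pick $v\in K_{j-1}$ with $f_j(v)=1$. Then $v\in V_j$, $xv\in V_{j-1}$ and $g_j(xv)=1$. Hence $V_{j-1}=V_j\oplus Dxv$, so $V_j$ and $V_{j-1}$ generate the same $R$-module.

By Lemma 7, $V_e$ generates $W$. Its $D$-rank is $c\le\rho$, so its Hermite basis is an $R$-basis of $W$. We return this basis.

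*One step.* Suppose (3) holds up to some $j<e$. Then $K_j$ has rank $e-j>0$, and $(f_1,\dots,f_j):V'\to D^j$ is onto. Hence
$$\gamma=(\ell_1,\dots,\ell_c,\ f_1\operatorname{pr},\dots,f_j\operatorname{pr}):V\to D^{c+j}$$
is onto, with kernel $K_j$. Let $u_i$ represent the restriction of $\gamma_i\xi$ to $K_j$, in the Hermite basis of $K_j$.

If a prime $p$ divided all the $u_i$, then $xK_j\subseteq K_j+pV$. The image of $K_j$ in $(D/p)[x]^N$ would be finite-dimensional and stable under $x$, hence zero. This is impossible, since $K_j\ne0$ and $K_j\cap pR^N=pK_j$.

Lemma 8 now gives a primitive $u=\sum a_iu_i$ in the $D$-span of the $u_i$. By solving a linear system, find a $D$-combination $g$ of the $\gamma_i$ such that $g\xi$ restricts to $u$ on $K_j$. The form $g\xi-\sum a_i\gamma_i\xi$ vanishes on $K_j$, so it equals $\sum_{i\le j}b_if_i$ with $b_i\in\operatorname{Frac}(D)$.

Let $\lfloor b_i\rfloor\in D$ be the integer or polynomial part of $b_i$, and set
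$$g_{j+1}=g-\sum_{i\le j}\lfloor b_i\rfloor g_i.$$
The earlier $g_i$ and $f_i$ vanish on $K_j$, so (3) holds for $j+1$. Moreover,
$$f_{j+1}=\sum_ia_i\gamma_i\xi+\sum_{i\le j}(b_i-\lfloor b_i\rfloor)f_i,\qquad|b_i-\lfloor b_i\rfloor|\le1. \tag{4}$$

*Heights.* Let $L_j$ be the largest height among $f_1,\dots,f_j$, with $L_0=1$. Below, $\sigma_1,\sigma_2,\sigma_3$ are polynomials in the input size that do not depend on $j$.

The forms $\gamma_i\xi$ have height at most $L_j+\sigma_1$. By Cramer's rule and Lemma 6, the Hermite basis of $K_j$ and the vectors $u_i$ have height at most $\sigma_2L_j$. Lemma 8 and (4) then give
$$L_{j+1}\le L_j+\sigma_3\sqrt{L_j}.$$
Hence $\sqrt{L_{j+1}}\le\sqrt{L_j}+\sigma_3$, and $L_e\le(1+e\sigma_3)^2$.

At each step, $g$ and the $b_i$ are computed in polynomial time from $\xi$ and the $f_i$ alone. The largest height of the $g_j$ therefore grows by an additive polynomial per step. All the data have polynomial size, and the algorithm runs in polynomial time. ∎

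### Proof of Lemma 12

Let $\widehat X=X\oplus(1)$, with columns $\hat x_1,\dots,\hat x_{r+1}$. Form an order-3 tensor whose matrices $T[\cdot,j,\cdot]$ are $A\oplus(0)$ and all the $\hat x_i\hat x_l^\intercal$. They lie in $\Sigma(\widehat X)$, so $\rho_1,\rho_2\le r+1$. A minimal train, padded if necessary, writes them as $X_1G_jX_2^\intercal$, where $X_1$ and $X_2$ have $r+1$ columns.

The last column of $\hat x_i\hat x_{r+1}^\intercal$ is $\hat x_i$, so $\operatorname{col}\widehat X\subseteq\operatorname{col}X_1$. Hence $\operatorname{col}X_1=U\oplus R$ for some $U\supseteq\operatorname{col}X$. Since $R$ is local, $\mu(U)\le r$.

If $X'\in R^{n\times r}$ generates $U$, then $X=X'Z$, and $Z$ is invertible by primeness. Thus $\operatorname{col}X_1=\operatorname{col}\widehat X$, and likewise for $X_2$. So $A\oplus(0)=\widehat X\widehat G\widehat X^\intercal$ for some $\widehat G$. Take the upper left block. ∎

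### Proof of Theorem 14

It remains to prove (2)⇒(3).

**Step 1: localisation.** Property (2) passes to every localisation of $R$, and in particular to direct factors. Indeed, take a tensor over the localisation and optimal factorisations of its two flattenings. After multiplication by a suitable denominator, the tensor and both factorisations lift to $R$. Localise a minimal train for the lift, and divide one core by that denominator.

In Steps 2 and 3, $(R,\mathfrak m)$ is local and satisfies (2).

**Step 2: if $\mathfrak m$ contains a non-zero-divisor $f$, then $R$ is regular of dimension at most two.**

Let $\mathfrak p$ be a minimal prime over $(f)$. Then $R_{\mathfrak p}$ has dimension and depth one. Let $\kappa$ be its residue field. For an ideal $\mathfrak a\supsetneq\mathfrak p$, put $E=\mathfrak a/\mathfrak p$, so that $E_{\mathfrak p}\cong\kappa$. We show that $E$ has projective dimension at most one.

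Write $E=R^r/\operatorname{row}X$ with $X\in R^{n\times r}$. Since $fE=0$, there is a matrix $Y$ with $YX=fI$.

The module $\operatorname{Ext}^1(E,R)$ embeds in $R^n/\operatorname{col}X$. Its localisation at $\mathfrak p$ is $\operatorname{Ext}^1(\kappa,R_{\mathfrak p})$, which is a non-zero $\kappa$-space because the depth is one. As Hom commutes with localisation here, there is a non-zero map $E\to R^n/\operatorname{col}X$. Represent it by $v\mapsto Qv^\intercal$. That the map is well defined means that $QX^\intercal\in\Sigma(X)$.

If $X$ were prime, Lemma 12 would give $(Q-XG)X^\intercal=0$. Multiplying by $Y^\intercal$ and cancelling $f$ gives $Q=XG$, so the map would be zero. Hence $X$ is not prime.

Thus $E$ has a non-zero quotient $E'=R^r/\operatorname{row}Z$ with $Z$ square. The non-unit $\det Z$ divides $f^r$, so it is a non-zero-divisor, and $E'$ has projective dimension one.

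A minimal prime over $(\det Z)$ has height one and lies in the support of $E'$. It therefore contains $\mathfrak p$, and so equals $\mathfrak p$. Since $E_{\mathfrak p}$ is simple, the kernel of $E\to E'$ vanishes at $\mathfrak p$. As $E$ is torsion-free over $R/\mathfrak p$, this kernel is zero, and $E\cong E'$.

If $\mathfrak p=\mathfrak m$, take $\mathfrak a=R$. Otherwise take $\mathfrak a=R$ and $\mathfrak a=\mathfrak m$, and use the exact sequence
$$0\to\mathfrak m/\mathfrak p\to R/\mathfrak p\to R/\mathfrak m\to0.$$
In both cases, $R/\mathfrak m$ has projective dimension at most two. By the Auslander–Buchsbaum–Serre theorem, $R$ is regular of dimension at most two.

**Step 3: if $R$ has depth zero, it is of type (A) or (B).**

If $\mathfrak m$ is principal, every non-zero ideal is a power of $\mathfrak m$. The annihilator of $\mathfrak m$ is non-zero, so $\mathfrak m$ is nilpotent and $R$ is of type (A). Suppose, for a contradiction, that $\mathfrak m$ is not principal and $\mathfrak m^2\ne0$.

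We first find $x\in\mathfrak m\setminus\mathfrak m^2$ and $z\notin(x)$ with
$$x\mathfrak m\ne0,\qquad\mathfrak mz\subseteq(x).$$
If $R$ is Artinian, take a minimal generator $x$ with $x\mathfrak m\ne0$, and let $z$ lift a non-zero socle element of $R/(x)$.

Otherwise, let $H\ne0$ be the ideal of elements killed by a power of $\mathfrak m$. Prime avoidance gives $x\in\mathfrak m\setminus\mathfrak m^2$ that is a non-zero-divisor on $R/H\ne0$. Then $x^2\ne0$ and $H\cap(x)=xH$. The non-zero finite-length module $H/xH$ thus embeds in $R/(x)$, which provides $z$.

Since $x\notin\mathfrak m^2$, the ideal $(x)$ is maximal among proper principal ideals. Any column whose entries generate a strictly larger ideal is therefore prime.

*First test.* Let $X=(x,z)^\intercal$. For $c\in\mathfrak m$, write $cz=c'x$. The matrix $X\,(c\ \ c')$ is symmetric, so it lies in $\Sigma(X)$ and equals $\lambda XX^\intercal$ for some $\lambda$. In particular $x(c-\lambda x)=0$. Hence $\mathfrak m=(x)+\operatorname{Ann}(x)$, and so $x^2\ne0$.

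*Second test.* Let $y_1,\dots,y_t$ generate $\operatorname{Ann}(x)$, and let $X=(x,y_1,\dots,y_t)^\intercal$. The matrix $\operatorname{diag}(x^2,0,\dots,0)$ has first column $xX$, so it equals $\lambda XX^\intercal$ for some $\lambda$. From $\lambda x^2=x^2\ne0$, we see that $\lambda$ is a unit. Hence all $y_iy_j=0$.

It follows that $\mathfrak m^2=(x^2)$ and $\mathfrak my_i=0$ for all $i$. Since $\mathfrak m$ is not principal, some $y=y_i$ is independent of $x$ in $\mathfrak m/\mathfrak m^2$.

*Third test.* Let
$$X=\begin{pmatrix}y&x\\x^2&0\\0&y\end{pmatrix},\qquad A=\begin{pmatrix}y&x^2&0\\x^2&0&0\\0&0&0\end{pmatrix}=X\begin{pmatrix}1&0&0\\0&x&0\end{pmatrix}.$$
The matrix $A$ is symmetric, so $A\in\Sigma(X)$. It is not of the form $XGX^\intercal$, because $y\notin\mathfrak m^2$. By Lemma 12, the rows of $X$ lie in a proper submodule $L\subset R^2$ with $\mu(L)\le2$.

Suppose $L\subseteq\mathfrak mR^2$. The vectors $(y,x)$ and $(0,y)$ are independent modulo $\mathfrak m^2R^2\supseteq\mathfrak mL$, so they generate $L$. Then $x^2=\alpha y$ for some $\alpha$. This forces $\alpha\in\mathfrak m$, and hence $x^2=0$, a contradiction.

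So $L$ contains a vector that belongs to a basis of $R^2$. As $\mu(L)\le2$, some surjective linear form $(\alpha,\beta)$ maps $L$ into a proper principal ideal $(c)$. Thus
$$\alpha y+\beta x,\quad\alpha x^2,\quad\beta y\ \in(c).$$
If $\beta$ is a unit, the first and third elements are independent modulo $\mathfrak m^2$, which is impossible in $(c)$. So $\beta\in\mathfrak m$ and $\alpha$ is a unit. Then $\alpha y+\beta x\notin\mathfrak m^2$ generates $(c)$. Hence $x^2=\gamma(\alpha y+\beta x)$, necessarily with $\gamma\in\mathfrak m$. This gives $x^2=\gamma\beta x\in(x^3)$, so again $x^2=0$, a contradiction.

**Step 4: the global structure.** Return to an arbitrary $R$ satisfying (2). By Steps 1–3, each localisation at a maximal ideal has a single minimal prime. The irreducible components of $\operatorname{Spec}R$ are thus disjoint. After splitting $R$ into finitely many factors, we may assume that it has a single minimal prime.

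If $\dim R=0$, then $R$ is local and Step 3 applies. Otherwise every maximal ideal has positive height, so $R$ is a regular domain of dimension one or two. It remains to show that a direct summand $P\subseteq R^n$ of rank $\rho$ is free.

Let $U=\operatorname{col}X$ be maximal among the free rank-$\rho$ submodules of $P$. Take an order-3 tensor whose matrices $T[\cdot,j,\cdot]$ generate $\Sigma(X)$. It has $\rho_1,\rho_2\le\rho$. A minimal train gives $\rho$-generated modules $U_1,U_2\subseteq R^n$ with
$$\Sigma(X)\subseteq\operatorname{span}\{u_1u_2^\intercal:u_1\in U_1,\ u_2\in U_2\}. \tag{5}$$

Let $\mathfrak p$ have height one, so that $R_{\mathfrak p}$ is a discrete valuation ring with uniformiser $\varpi$. There is a basis $e_1,\dots,e_n$ of $R_{\mathfrak p}^n$ such that $P_{\mathfrak p}$ has basis $(e_i)_{i\le\rho}$ and $U_{\mathfrak p}$ has basis $(\varpi^{a_i}e_i)_{i\le\rho}$. Localisation commutes with finite intersections, so $\varpi^{a_i}e_ie_i^\intercal\in\Sigma(X)_{\mathfrak p}$. The columns of this symmetric matrix generate $R_{\mathfrak p}\varpi^{a_i}e_i$. By (5), $U_{\mathfrak p}\subseteq(U_j)_{\mathfrak p}$ for $j=1,2$.

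Consequently $U_j$ is free of rank $\rho$. It has the same span as $U$ over the fraction field, so it lies in $P$. A finite free module over a normal Noetherian domain is the intersection of its height-one localisations. Therefore $U\subseteq U_j$, and maximality gives $U_1=U_2=U$.

Now (5) says that $\varpi^{2a_i}$ divides $\varpi^{a_i}$, so every $a_i$ is zero. Hence $P\subseteq\bigcap_{\mathfrak p}U_{\mathfrak p}=U$, and $P$ is free. ∎

### Proof of Lemma 15

The $D$-linear relations among the columns of $T_k$ are exactly those satisfied by the coordinates of every vector in $\operatorname{Frac}(R)M_k$. So $J_k$ depends only on $W_k$, and relations can be tested on the rows $I_k$.

By induction, every column is a $D$-combination of columns in $J_k$ that come no later than it. Restriction to $J_k$ is therefore injective on $\operatorname{Frac}(R)M_k$. Moreover, a vector of this space has all its entries in $R$ as soon as its restriction does. This proves the claimed isomorphism.

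A relation among the columns $v$ of $T_k$ gives, for each $a$, the same relation among the columns $(a,v)$ of $T_{k-1}$. Hence $J_{k-1}\subseteq[n_k]\times J_k$. The set $J_d$ consists of the empty suffix. For $k=d,\dots,1$, scan $[n_k]\times J_k$ in lexicographic order, and keep a column of $T_{k-1}[I_{k-1},\cdot]$ when it lies outside the $D$-span of those already kept. This returns $J_{k-1}$.

Finally, listing coefficients in $x$ turns the columns of $T_k[I_k,\cdot]$ into vectors over $D$ of polynomial length and height. The spans of the successive columns in $J_k$ increase strictly. Their rank takes polynomially many values, and Lemma 6 bounds the number of steps at each value by a polynomial. So every $J_k$ has polynomial size, and the scans take polynomial time. ∎
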